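# Optimal Convergence Rates for Nonparametric Estimation with Nonlinear Budget Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the best attainable mean square error for the regression of hours of work on the budget set, in the worst case over distributions of budget sets, in two models of utility maximization with measurement error. In the model of Blomquist and Newey, a scalar taste term is added to a supply function with $s\ge1$ derivatives. If its distribution function has $\max\{1,s/2\}$ derivatives, the optimal rate is the two-dimensional one, $n^{-s/(s+1)}$. This rate holds for convex budget sets with any number of segments. It extends to nonconvex sets, including notches, if the tangents to the relevant indifference curves stay in the region where supply is smooth. The second model has unrestricted heterogeneity, convex budget sets, and a distribution of hours on linear budgets with Sobolev smoothness $s>1$. There the optimal rate depends on the number $J\geq2$ of segments. We determine it up to constants and show that a penalized series estimator attains it. All of these rates are faster than the three-dimensional rate $n^{-2s/(2s+3)}$.

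**JEL Classification:** C14, J22

**Keywords:** Nonlinear budget sets, minimax rates, nonconvexities, random utility.

## 1. Introduction

Taxes and transfers make nearly every labor supply decision a choice from a nonlinear budget set. Blomquist and Newey (1999, 2002) showed that the effects of a reform can be estimated without a likelihood, by regressing hours on the budget set itself. The regressor is then infinite dimensional. How well the method can work depends on how much of that dimension utility maximization removes.

In Blomquist and Newey (1999), hours on a linear budget with nonlabor income $y$ and wage $w$ are $\pi(y,w)+v$, where $v$ is a taste term. With $s$ derivatives, their Theorem 4.3 gives a mean square error (MSE) of order $n^{-2s/(3s+8)}$ for smooth convex budget sets. This is slower than $n^{-2/3}$ for every $s$. Their Theorem 4.4 gives the four-dimensional rate $n^{-s/(s+2)}$ for a fixed number of segments, under a density condition on the budget sets. The published version (2002) works with a three-dimensional function and obtains bounds that do not depend on the number of segments. Blomquist, Kumar, Liang and Newey (2015, 2023) show that three dimensions suffice for convex budget sets even when heterogeneity is unrestricted. The benchmark left by this work is Stone's (1982) three-dimensional rate $n^{-2s/(2s+3)}$. We know of no earlier lower bound specific to the problem.

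In this paper we improve on that benchmark and give matching lower bounds. Our first result is for the model of Blomquist and Newey, under smoothness conditions on $\pi$ and the distribution of $v$. The optimal rate is $n^{-s/(s+1)}$, the same as if every budget were linear. Under a range condition on indifference curves it also holds for nonconvex budget sets, which their rate theorems exclude. The basic idea is that two such models that nearly agree on linear budgets must nearly agree on all budget sets.

Our second result is for unrestricted heterogeneity and convex budget sets with $J\ge2$ segments on average. Suppose the distribution of hours on linear budgets has Sobolev smoothness $s>1$, and let $J_n=\min\{J,n^{1/(2s+4)}\}$. When measurement error is allowed, the optimal rate is

$$
r_n(J)=\begin{cases}
J_n^{(s-1)/(s+1)}\,n^{-s/(s+1)}, & 1<s<2,\\[2pt]
J_n^{1/3}\,n^{-2/3}\,[\log(en/J_n^8)]^{2/3}, & s=2,\\[2pt]
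J_n^{3/(2s+5)}\,n^{-(2s+2)/(2s+5)}, & s>2.
\end{cases}\tag{1.1}
$$

Additional tax brackets therefore make estimation harder in the worst case, but only until there are about $n^{1/(2s+4)}$ of them.

With convex budget sets our regression has the form of an additive functional model (Müller, Wu and Yao, 2013). Wang and Ruppert (2013) show that penalized least squares is optimal in that model, at a rate expressed through an assumed decay of eigenvalues. We use the same kind of estimator for the second result, but derive the rate from the shape of the budget sets. Our lower bounds must also respect the concavity of budget frontiers and utility maximization.

Section 2 describes the models and Section 3 the estimators. Section 4 gives the convergence rates and Section 5 concludes. Proofs are in the Appendix.

## 2. The model and expected hours of work

Hours $\ell$ lie in $[0,1]$ and consumption $c$ in $\mathbb R$. Call a utility function $U(\ell,c)$ *regular* if it is continuous, strictly quasi-concave, and strictly increasing in $c$. A budget set $B$ is a nonempty compact set of pairs $(\ell,c)$, of which only the upper frontier matters. Let $h^*(B,\eta)$ be the hours chosen by a utility maximizer of type $\eta$. Ties may be broken in any measurable way.

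**Assumption 1:** The triples $(B_i,\eta_i,\varepsilon_i)$, $i=1,\dots,n$, are i.i.d., $\eta_i$ is independent of $B_i$, and every type has a regular utility function. We observe $B_i$ and $h_i=h^*(B_i,\eta_i)+\varepsilon_i$, where $E[\varepsilon_i|B_i]=0$ and $\mathrm{Var}(\varepsilon_i|B_i)\le\sigma^2$.

The object of interest is $\bar h(B)=E[h^*(B,\eta)]$, which lies in $[0,1]$.

We identify $z=(y,w)$ with the linear budget $c=y+w\ell$. Fix a compact rectangle $\mathcal Z=\mathcal Y\times\mathcal W$ with nonempty interior, and choose the unit of consumption so that $\mathcal Z\subset[-1,1]^2$. For a continuous concave frontier $B(\ell)$ on $[0,1]$, with right derivative $B^+_\ell$, the virtual income and net wage at $\ell$ are

$$z_B(\ell)=\big(B(\ell)-\ell B_\ell^+(\ell),\;B_\ell^+(\ell)\big).$$

Let $\mathcal B$ be the set of such frontiers with $z_B(\ell)\in\mathcal Z$ for all $\ell\in[0,1)$. Let $J(B)$ be the number of linear segments of $B$, with $J(B)=\infty$ if $B$ is not piecewise linear. Behavior on linear budgets is summarized by

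$$S(\ell,z)=\Pr\{h^*(z,\eta)>\ell\},\qquad \ell\in[0,1),\ z\in\mathcal Z.$$

The following representation is due to Blomquist, Kumar, Liang and Newey (2015). We include a proof to cover all of $\mathcal B$ under our conditions.

**Lemma 2.1.** *If Assumption 1 holds and $B\in\mathcal B$, then $\Pr\{h^*(B,\eta)>\ell\}=S(\ell,z_B(\ell))$ for $\ell\in[0,1)$, and*

$$\bar h(B)=\int_0^1S(\ell,z_B(\ell))\,d\ell.\tag{2.1}$$

Equation (2.1) is exact, so there is no need to approximate the budget set.

We next describe the additive model. The Hölder norm of order $s$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest of them.

**Assumption 2:** The type is a scalar $v$ with distribution function $G$, and $h^*(z,v)=\min\{1,\max\{0,\pi(z)+v\}\}$ for $z\in\mathcal Z$. For some $s\ge1$, the Hölder norm of $\pi$ of order $s$ on $\mathcal Z$, and that of $G$ of order $\max\{1,s/2\}$ on $\mathbb R$, are at most $R$.

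Blomquist and Newey (1999) require $s$ derivatives of $\pi$ and $s-1$ derivatives of $G$. For integer $s\ge2$, with these derivatives bounded, their condition implies ours.

To allow nonconvexities, fix a compact, possibly empty, set $\mathcal X\subset[0,1]\times\mathbb R$. Let $\mathcal N$ be the collection of all its nonempty compact subsets.

**Assumption 3:** $B_i\in\mathcal B\cup\mathcal N$. For each $v$ in the support of $G$, every indifference curve that meets $\mathcal X$ is the graph of a continuous convex function on $[0,1]$ whose right tangent lines belong to $\mathcal Z$.

Taking $\mathcal X$ empty gives the convex case, with no condition on indifference curves. Otherwise $\mathcal N$ includes nonconvex kinks, notches, and discrete menus of hours. The condition then says that $\mathcal Z$ contains the linear budgets needed to trace out preferences over $\mathcal X$. It forces $v$ to be bounded. It holds, for large enough $\mathcal Z$, for the usual linear supply function with a positive wage coefficient, a nonpositive income coefficient, and bounded $v$.

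In this model $S(\ell,z)=1-G(\ell-\pi(z))$. Equation (2.1) does not apply to nonconvex sets, but its most useful consequence does.

**Lemma 2.2.** *If two models satisfy Assumptions 1–3, with functions $(\bar h,S)$ and $(\tilde h,\tilde S)$, then*

$$\sup_{B\in\mathcal B\cup\mathcal N}|\bar h(B)-\tilde h(B)|\le\sup_{\ell,z}|S(\ell,z)-\tilde S(\ell,z)|.$$

Linear-budget supply has long been used to recover parametric preferences for use on nonconvex sets (see Hausman, 1985). Lemma 2.2 shows that this passage magnifies no errors, whatever the shape of the set. The proof is a single crossing argument in the spirit of Milgrom and Shannon (1994), applied across two models.

## 3. Estimation methods

For the additive model we select from a finite set of candidates. Let $\mathcal H_R$ be the set of functions $\bar h$ on $\mathcal B\cup\mathcal N$ allowed by Assumptions 1–3, and let $K_n=\lceil n^{1/(s+1)}\rceil$. For each $R'=1,\dots,n$ with $\mathcal H_{R'}$ nonempty, choose at most $e^{K_n}$ of its members whose covering radius, in the supremum norm, is within $1/n$ of the smallest possible. Let $\mathcal F$ be the union of these sets, so that $|\mathcal F|\le ne^{K_n}$.

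Because the errors have only two moments, we use the median-of-means form of least squares (Lecué and Lerasle, 2020). Let $b$ be the least odd integer not below $8(K_n+2\log n)$. Form $b$ disjoint blocks of $\lfloor n/b\rfloor$ observations. Let $T(f,g)$ be the median of the block averages of $[h_i-f(B_i)]^2-[h_i-g(B_i)]^2$. The estimator is

$$\hat h\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F}T(f,g).\tag{3.1}$$

For the finitely many $n$ with $b>n$ or $\mathcal F$ empty, set $\hat h=0$. This estimator does not use $R$ or $\sigma$. Its purpose is to establish the rate, and it is not a practical algorithm.

For general heterogeneity we use a series estimator. Let $\psi_0=1$, let $\psi_k(t)=\sqrt2\cos kt$ for $k>0$, and let $\psi_k(t)=\sqrt2\sin kt$ for $k<0$. For $\nu=(k,m)\in\mathbb Z\times\mathbb Z^2$ put

$$\psi_\nu(\ell,y,w)=\psi_k(\ell)\psi_{m_1}(y)\psi_{m_2}(w),\qquad \rho_\nu=(1+|\nu|^2)^s,\qquad p_\nu(B)=\int_0^1\psi_\nu(\ell,z_B(\ell))\,d\ell.$$

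On a piecewise linear budget, $p_\nu(B)$ is a sum over segments of elementary integrals. Let $p(B)$ be the vector of the $p_\nu(B)$ with $|\nu|\le D$, for any $D\ge n^{1/(2s-2)}$. The estimator is

$$\hat h(B)=p(B)'\hat\beta,\qquad \hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n[h_i-p(B_i)'\beta]^2+\lambda\sum_{|\nu|\le D}\rho_\nu\beta_\nu^2.\tag{3.2}$$

## 4. Econometric theory

Let $\mu$ be the distribution of $B_i$ and $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. We consider the sample and population criteria

$$\mathrm{MSE}_n=E\Big[\frac1n\sum_{i=1}^n\{\hat h(B_i)-\bar h(B_i)\}^2\Big],\qquad \mathrm{MSE}_\mu=E\|\hat h-\bar h\|_\mu^2.$$

They correspond to Theorems 4.3 and 4.4 of Blomquist and Newey (1999). Throughout, $C$ denotes a positive constant depending only on $s$, $R$, $\sigma$, $\mathcal Z$ and $\mathcal X$. In particular it does not depend on $n$, $J$ or $\mu$. By *normal errors* we mean that $\varepsilon_i\sim N(0,\sigma^2)$, independently of $(B_i,\eta_i)$, with $\sigma>0$.

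### 4.1. Mean square convergence with additive heterogeneity

**Theorem 4.1.** *If Assumptions 1–3 hold, the estimator (3.1) satisfies*

$$\max\{\mathrm{MSE}_n,\mathrm{MSE}_\mu\}\le Cn^{-s/(s+1)}.$$

The exponent $s/(s+1)$ exceeds each of $2s/(3s+8)$, $s/(s+2)$ and $2s/(2s+3)$. For $s=3$ it is $0.75$, against $0.35$, $0.60$ and $0.67$. The theorem needs neither smooth frontiers nor a density for the budget sets. It cannot be improved.

**Theorem 4.2.** *Let $s\geq1$. Suppose there is $w^0$ interior to $\mathcal W$ such that $c-w^0\ell$ is interior to $\mathcal Y$ for all $(\ell,c)\in\mathcal X$. For all large enough $R$ there is a distribution $\mu$ on linear budgets with the following property. For every $n$, every estimator, and either criterion, some model satisfying Assumptions 1–3 with normal errors has $\mathrm{MSE}\ge n^{-s/(s+1)}/C$.*

The condition on $\mathcal X$ is vacuous in the convex case. Otherwise it can be met by enlarging $\mathcal Z$.

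### 4.2. Mean square convergence with general heterogeneity

We now drop Assumptions 2 and 3, so that $\eta$ may have any dimension. For a periodic function $f$ with coefficients $\beta_\nu$ in the orthonormal basis $\psi_\nu$, define the Sobolev norm by $\|f\|_s^2=\sum_\nu\rho_\nu\beta_\nu^2$.

**Assumption 4:** $B_i\in\mathcal B$ and $E[J(B_i)]\le J$, where $2\le J\le\infty$. For some $s>1$, $S$ is the restriction to $[0,1)\times\mathcal Z$ of a continuous periodic function $f$ with $\|f\|_s\le R$.

For integer $s$, the smoothness condition holds for some $R$ whenever $S$ has bounded continuous derivatives up to order $s$. Taking $J=\infty$ allows every frontier in $\mathcal B$.

The number of segments enters through the size of the regressors that oscillate rapidly in hours.

**Lemma 4.3.** *For all $B\in\mathcal B$, $m\in\mathbb Z^2$ and $M\ge1$,*

$$\sum_kp_{k,m}(B)^2\le C,\qquad \sum_{|k|\ge M}p_{k,m}(B)^2\le \frac{CJ(B)}{M}.$$

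Oscillations cancel along a linear segment, and only the kinks prevent complete cancellation. This leads to the rate in equation (1.1).

**Theorem 4.4.** *If Assumptions 1 and 4 hold and $n\ge2^{2s+4}$, the estimator (3.2) with $\lambda=r_n(J)$ satisfies*

$$\max\{\mathrm{MSE}_n,\mathrm{MSE}_\mu\}\le Cr_n(J).$$

**Theorem 4.5.** *Let $s>1$ and let $R$ be large enough, depending only on $s$ and $\mathcal Z$. For every $J\in[2,\infty]$ and $n\ge2^{2s+4}$ there is a distribution $\mu$ on frontiers in $\mathcal B$ with at most $J_n$ segments that has the following property. For every estimator and either criterion, some model satisfying Assumptions 1 and 4 with normal errors has $\mathrm{MSE}\ge r_n(J)/C$.*

Both theorems allow $J$ to vary with $n$. For fixed $J$ and $s<2$ the rate is two-dimensional. For fixed $J$ and $s>2$ it is that of a three-dimensional regression with $s+1$ derivatives rather than $s$. Once $J\geq n^{1/(2s+4)}$, all three cases of (1.1) equal $n^{-(2s+1)/(2s+4)}$, which is still faster than $n^{-2s/(2s+3)}$.

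Theorem 4.4 also supplies an easily computed estimator for the additive model with convex budget sets. Under the smoothness conditions of Blomquist and Newey (1999), with integer $s\ge3$, $S$ has $s-1$ derivatives. The estimator (3.2), tuned to smoothness $s-1$, then has MSE at most of order $n^{-(2s-1)/(2s+2)}$. This improves on both of their rates.

The dependence on $J$ requires measurement error as well as general heterogeneity.

**Theorem 4.6.** *If Assumptions 1 and 4 hold with $\varepsilon_i=0$, there is an estimator with $\max\{\mathrm{MSE}_n,\mathrm{MSE}_\mu\}\le Cn^{-s/(s+1)}$ for every $J$.*

## 5. Conclusion

With additive heterogeneity and the smoothness and range conditions given here, expected hours can be estimated at the rate that would apply if all budgets were linear. Neither kinks nor nonconvexities slow it down. With general heterogeneity, convex budget sets and measurement error, kinks have a cost, and equation (1.1) gives its exact order.

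Our rates are for the least favorable distribution of budget sets, and a particular tax system may permit faster ones. We have treated $s$ and $J$ as known and have not considered inference. A practical estimator attaining the rate of Theorem 4.1 remains to be found.

## Appendix: Proofs of theorems

Since $h^*\in[0,1]$, Assumption 1 gives $\mathrm{Var}(h_i|B_i)\le C$.

**Proof of Lemma 2.1:** Fix a type and $\ell\in[0,1)$. Let $z=(y,w)=z_B(\ell)$ and $u_0=U(\ell,B(\ell))$. Along a concave frontier, utility is a continuous, strictly quasi-concave function of hours. Hence, on $B$ or on the line $z$, the choice exceeds $\ell$ if and only if some point to the right of $\ell$ has utility above $u_0$.

If $B$ has such a point then so does $z$, which lies above $B$. Conversely, suppose $z$ has such a point. By continuity so does a line through $(\ell,B(\ell))$ with slope slightly below $w$. By strict quasi-concavity, the points of this line just to the right of $\ell$ have utility above $u_0$. These points lie below $B$, so $B$ has such a point too.

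Thus $h^*(B,\eta)>\ell$ if and only if $h^*(z,\eta)>\ell$. Integrate over $\eta$ and then over $\ell$. *Q.E.D.*

**Proof of Lemma 2.2:** For $B\in\mathcal B$ the bound follows from (2.1). Let $B\in\mathcal N$. Suppose type $v$ of the first model chooses $(\ell_1,c_1)$, type $\tilde v$ of the second chooses $(\ell_2,c_2)$, and $\ell_1>\ell_2$. We claim that for some $t\in(0,1)$ and $z\in\mathcal Z$,

$$\tilde\pi(z)+\tilde v\le t=\pi(z)+v.\tag{A.1}$$

Let $I$ be the indifference curve of type $v$ through $(\ell_1,c_1)$. Let $\tilde U$ be the utility of type $\tilde v$, and put $V(t)=\tilde U(t,I(t))$. Optimality of the first choice gives $I(\ell_2)\ge c_2$. Optimality of the second then gives

$$V(\ell_2)\ge\tilde U(\ell_2,c_2)\ge\tilde U(\ell_1,c_1)=V(\ell_1).\tag{A.2}$$

For $t\in(0,1)$ let $z(t)\in\mathcal Z$ be the right tangent to $I$ at $t$. Type $v$ chooses $t$ on this line, so $\pi(z(t))+v=t$. If the claim fails, type $\tilde v$ chooses more than $t$ on $z(t)$, for every $t\in(0,1)$. Then $\tilde U$ strictly increases along $z(t)$ just to the right of $t$. Since $I$ lies above $z(t)$, we have $V(t')>V(t)$ for all $t'>t$ close to $t$. A continuous function with this property at every $t\in(0,1)$ is strictly increasing on $[0,1]$. This contradicts (A.2) and proves the claim.

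Now let $\sup|S-\tilde S|<\delta<1$; if there is no such $\delta$ the lemma is trivial. Let $\xi$ be uniform on $(0,1)$, and couple the types by $v=G^{-1}(\xi)$ and $\tilde v=\tilde G^{-1}(\xi+\delta\bmod1)$. If $\xi<1-\delta$, then (A.1) and continuity of $G$ and $\tilde G$ would give

$$S(t,z)-\tilde S(t,z)=\tilde G(t-\tilde\pi(z))-G(t-\pi(z))\ge\tilde G(\tilde v)-G(v)=\delta,$$

which is impossible. So $\Pr(\ell_1>\ell_2)\le\delta$, and $\bar h(B)-\tilde h(B)\le\delta$. Let $\delta$ decrease to $\sup|S-\tilde S|$ and interchange the models. *Q.E.D.*

**Proof of Theorem 4.1:** Both criteria are at most one, so we may take $n$ large, with $n\geq\lceil R\rceil$. We may also take $R$ to be an integer. Put $\delta_n=n^{-s/(s+1)}$.

A Hölder ball of order $a$ on a bounded rectangle in $\mathbb R^d$ can be covered by $\exp(C\epsilon^{-d/a})$ sets of supremum diameter $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this to $\pi$ on $\mathcal Z$ and to $G$ on $[-R,R+1]$. For $\epsilon\le1$, the pairs $(\pi,G)$ fall into at most $\exp(C\epsilon^{-2/s})$ cells. Within a cell $|S-\tilde S|\le(R+1)\epsilon$, because $G$ is Lipschitz. Choose one model from each cell that contains one. By Lemma 2.2, with $\epsilon$ a suitable multiple of $K_n^{-s/2}$, some $e^{K_n}$ or fewer members of $\mathcal H_R$ cover it with radius $CK_n^{-s/2}$. Hence there is a nonrandom $g_0\in\mathcal F$ with $\sup|g_0-\bar h|^2\le C\delta_n$.

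For $g\in\mathcal F$, the variable

$$[h_i-g(B_i)]^2-[h_i-g_0(B_i)]^2=(g_0-g)(B_i)\,[2h_i-g(B_i)-g_0(B_i)]$$

has mean $\|g-\bar h\|_\mu^2-\|g_0-\bar h\|_\mu^2$ and variance at most $C\|g-g_0\|_\mu^2$. By Chebyshev's inequality, each block average is within $C\|g-g_0\|_\mu\sqrt{b/n}$ of this mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-e^{-b/8}$.

We have $|\mathcal F|e^{-b/8}\le1/n$ and $b/n\le C\delta_n$. Therefore, with probability at least $1-1/n$,

$$T(g,g_0)\ge\tfrac12\|g-\bar h\|_\mu^2-C\delta_n\quad\text{for all }g\in\mathcal F.$$

Since $b$ is odd, $T(g_0,g)=-T(g,g_0)$. On this event,

$$\tfrac12\|\hat h-\bar h\|_\mu^2-C\delta_n\le T(\hat h,g_0)\le\max_gT(\hat h,g)\le\max_gT(g_0,g)\le C\delta_n.$$

This bounds $\mathrm{MSE}_\mu$.

A variable $W\in[0,1]$ satisfies $Ee^W\le e^{2EW}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

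$$\frac1n\sum_i[g(B_i)-\bar h(B_i)]^2\le2\|g-\bar h\|_\mu^2+\frac{K_n+2\log n}n\quad\text{for all }g\in\mathcal F.$$

Taking $g=\hat h$ bounds $\mathrm{MSE}_n$. *Q.E.D.*

The lower bounds use two auxiliary results. The first is an explicit form of the rationalization of quantile demands in Hausman and Newey (2016) and Dette, Hoderlein and Neumeyer (2016).

**Lemma A.1.** *Let $\Psi(\ell,y,w)=a_0+a_1w-a_2\ell+f(\ell,y,w)$. Suppose $f$ is $C^1$ with compact support in $[0,1]\times\mathbb R^2$, $|f_\ell|<a_2$, and $|f_y|+|f_w|<a_1$. Then there is a regular utility function whose chosen hours on any linear budget $z$ exceed $\ell\in[0,1)$ if and only if $\Psi(\ell,z)>0$. Its indifference curves are graphs of convex $C^2$ functions $I$ on $[0,1]$ with $\Psi(\ell,I-\ell I',I')=0$.*

**Proof:** The derivative of $w\mapsto\Psi(\ell,c-w\ell,w)$ is $\Psi_w-\ell\Psi_y$, which is positive and bounded away from zero. So this function has a unique root $\omega(\ell,c)$, which is $C^1$, bounded, and Lipschitz in $c$. Through each $(\ell,c)$ there passes a unique solution of $I'=\omega(\ell,I)$ on $[0,1]$. Define $U(\ell,c)=I(0)$.

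Solutions depend continuously on their initial points and do not cross, so $U$ is continuous and strictly increasing in $c$. Differentiating $\Psi(\ell,I-\ell I',I')=0$ gives $I''=-\Psi_\ell/(\Psi_w-\ell\Psi_y)>0$. Hence $U$ is strictly quasi-concave. On the line $z$, hours exceed $\ell$ exactly when $w>\omega(\ell,y+w\ell)$, which is the same as $\Psi(\ell,z)>0$. *Q.E.D.*

The second is a version of Assouad's (1983) lemma that covers both criteria. Let $\varphi$ be the $N(0,\sigma^2)$ density and put $\underline\varphi(t)=\min_{0\le\ell\le1}\varphi(t-\ell)$. With normal errors, the density of $h_i$ given $B_i$ is at least $\underline\varphi$.

**Lemma A.2.** *Consider models with normal errors and a common $\mu$, indexed by finite binary vectors $\omega$. Suppose $\bar h_\omega=\bar h_0+\sum_\alpha\omega_\alpha g_\alpha$, where the $g_\alpha$ are nonzero and orthogonal in $L^2(\mu)$. Suppose that changing one coordinate of $\omega$ changes the law of $(h_i,B_i)$ by at most $1/(2n)$ in Kullback–Leibler divergence. Then for any estimator, each criterion, averaged over $\omega$, is at least $\frac18\big(\int\underline\varphi\big)\sum_\alpha\|g_\alpha\|_\mu^2$.*

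**Proof:** Let $\hat\omega_\alpha=\langle\hat h-\bar h_0,g_\alpha\rangle_\mu/\|g_\alpha\|_\mu^2$. Bessel's inequality gives

$$\|\hat h-\bar h_\omega\|_\mu^2\ge\sum_\alpha(\hat\omega_\alpha-\omega_\alpha)^2\|g_\alpha\|_\mu^2.$$

By Pinsker's inequality, samples of size at most $n$ from two models differing only in coordinate $\alpha$ are within $1/2$ in total variation. Since $x^2+(1-x)^2\ge1/2$, the two values of $E(\hat\omega_\alpha-\omega_\alpha)^2$ sum to at least $1/4$. So the average of $\mathrm{MSE}_\mu$ is at least $\frac18\sum_\alpha\|g_\alpha\|_\mu^2$. Also $\int\underline\varphi\le1$.

For $\mathrm{MSE}_n$, let $\hat h_{i,t}(B)$ be the fitted value at $B$ when observation $i$ is replaced by $(t,B)$. For each $t$ this is an estimator based on the other $n-1$ observations, and

$$E_\omega[\hat h(B_i)-\bar h_\omega(B_i)]^2\ge\int\underline\varphi(t)\,E_\omega\|\hat h_{i,t}-\bar h_\omega\|_\mu^2\,dt.$$

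Average over $\omega$ and $i$, and apply the first bound. *Q.E.D.*

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^2$. For a square $\Gamma$, let $\chi_\Gamma$ be $\chi$ translated and rescaled to $\Gamma$, with the same height. In the two lower bound proofs $\gamma>0$ is a small constant, and $C$ does not depend on $\gamma$ until $\gamma$ is fixed.

**Proof of Theorem 4.2:** Let $v$ have a fixed smooth density supported in $[-1/8,1/8]$. Let $\pi(z)=1/2+a_1(w-w^0)+f(z)$, where $a_1$ is a large constant. Let $\mu$ be uniform on a square in $\mathcal Z$ on which $a_1|w-w^0|\le1/8$. Divide this square into $N^2$ equal squares $\Gamma$, with $N=\lceil n^{1/(2s+2)}\rceil$, and set

$$f=\sum_\Gamma\omega_\Gamma g_\Gamma,\qquad g_\Gamma=\gamma N^{-s}\chi_\Gamma.$$

The $C^1$ norm of $f$ and its Hölder norm of order $s$ are at most $C\gamma$. For small $\gamma$ we have $|f|\le1/8$, and Lemma A.1 applies to $\Psi=\pi(z)+v-\ell$. So Assumptions 1 and 2 hold for large $R$.

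The slopes of indifference curves satisfy $|I'-w^0|\le1/a_1$. For a curve through $(\ell,c)\in\mathcal X$, the intercepts of the tangents are therefore within $2/a_1$ of $c-w^0\ell$. By compactness of $\mathcal X$, Assumption 3 holds if $a_1$ is large enough.

On the support of $\mu$ hours are interior, so $h_i=\pi(z_i)+v_i+\varepsilon_i$. The $g_\Gamma$ have disjoint supports, and $\|g_\Gamma\|_\mu^2$ is a constant multiple of $\gamma^2N^{-2s-2}$. Revealing $v_i$ can only increase the divergence between neighboring models, so it is at most $\|g_\Gamma\|_\mu^2/(2\sigma^2)$. This is at most $1/(2n)$ for small $\gamma$. Lemma A.2 gives a lower bound of order $N^{-2s}$. *Q.E.D.*

**Proof of Lemma 4.3:** Regard $g(\ell)=1_{[0,1)}(\ell)\psi_{m_1}(y_B(\ell))\psi_{m_2}(w_B(\ell))$ as a function on the circle, where $(y_B,w_B)=z_B$. We have $|g|\le2$. Up to a fixed factor, the $p_{k,m}(B)$ are its Fourier coefficients, so Parseval's identity gives the first bound.

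If $J(B)<\infty$, then $g$ is a step function with at most $J(B)+1$ jumps. By Parseval's identity again, for $t>0$,

$$\sum_k(1-\cos kt)\,p_{k,m}(B)^2\le C\int[g(\ell+t)-g(\ell)]^2d\ell\le CJ(B)\,t.$$

Average over $t\in[0,2/M]$. For $|k|\ge M$ the average of $1-\cos kt$ is at least $1/2$, which gives the second bound. *Q.E.D.*

The next lemma is a standard kind of bound for ridge regression. The use of leave-one-out fits to avoid conditions on the design follows Mourtada and Rosasco (2022).

**Lemma A.3.** *Let $(h_i,B_i)$ be i.i.d. with $\mathrm{Var}(h_i|B_i)\le\bar\sigma^2$ and $E[h_i|B_i]=x(B_i)'\theta+r(B_i)$, where $|x|^2\le\kappa$ and $|r|\le\delta$. Regress $h_i$ on $x(B_i)$ with penalty $\Lambda|\theta|^2$ added to the sum of squares, where $\Lambda=n\lambda\ge1$. Then both criteria are at most a constant, depending only on $\kappa$ and $\bar\sigma$, times*

$$\lambda|\theta|^2+\delta^2+d(\lambda)/n,\qquad d(\lambda)=\sum_\nu\min\{1,E[x_\nu(B_i)^2]/\lambda\}.$$

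**Proof:** Use $n$ or $n+1$ observations, with the same $\Lambda$. Let $X$ be the regressor matrix and $Q=X(X'X+\Lambda I)^{-1}X'$. Write $h=\bar h+\zeta$, where $\bar h$ is the vector of conditional means. Then

$$Qh-\bar h=Q\zeta-(I-Q)X\theta-(I-Q)r.$$

We have $0\le Q\le I$. Also $|(I-Q)X\theta|^2\le\Lambda|\theta|^2$, because $\Lambda^2t/(t+\Lambda)^2\le\Lambda$ for $t\geq0$. Hence

$$E|Qh-\bar h|^2\le2\Lambda|\theta|^2+2(n+1)\delta^2+\bar\sigma^2E\operatorname{tr}Q.$$

The function $\phi(t)=t/(t+\Lambda)$ is concave, so $\operatorname{tr}Q=\operatorname{tr}\phi(X'X)\le\sum_\nu\phi((X'X)_{\nu\nu})$. It follows that $E\operatorname{tr}Q\le2d(\lambda)$. With $n$ observations this bounds $\mathrm{MSE}_n$.

With $n+1$ observations, the fit $\hat h_{-i}$ that omits observation $i$ satisfies the cross-validation identity

$$\hat h_{-i}(B_i)-\bar h_i=\frac{(Qh)_i-\bar h_i-Q_{ii}\zeta_i}{1-Q_{ii}}.$$

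The expected square of the left side is $\mathrm{MSE}_\mu$. Moreover $Q_{ii}\le\kappa/(\kappa+\Lambda)\le\kappa/(\kappa+1)$ and $\sum_iQ_{ii}^2\le\operatorname{tr}Q$. Square, take expectations, and average over $i$. *Q.E.D.*

**Proof of Theorem 4.4:** Write $\langle m\rangle=(1+|m|^2)^{1/2}$. For $N\ge1$ there are at most $CN^2$ values of $m$ with $\langle m\rangle\le N$. Also $\sum_{\langle m\rangle>N}\langle m\rangle^{-a}\le CN^{2-a}$ for fixed $a>2$. By Lemma 4.3 and $s>1$,

$$\sum_\nu\frac{p_\nu(B)^2}{\rho_\nu}\le C,\qquad\sum_{|\nu|>D}\frac{p_\nu(B)^2}{\rho_\nu}\le C\sum_m\max\{D,\langle m\rangle\}^{-2s}\le \frac Cn.$$

Let $\beta_\nu$ be the coefficients of the function $f$ in Assumption 4. By the Cauchy–Schwarz inequality, $\sum_\nu\beta_\nu p_\nu(B)$ converges absolutely. The Fejér means of $f$ converge uniformly, so by (2.1) the sum equals $\bar h(B)$.

Lemma A.3 therefore applies with $x_\nu=p_\nu/\sqrt{\rho_\nu}$, $|\theta|\le R$ and $\delta^2\le C/n$. It remains to show that $d(\lambda)\le Cn\lambda$.

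Let $d_m$ be the part of $d(\lambda)$ with a given $m$, and put $t_m=\lambda^{-1}\langle m\rangle^{-2s}$. Lemma 4.3 gives $d_m\le Ct_m$. Bounding each term with $|k|<M$ by one, it also gives, for every $M\ge1$,

$$d_m\le3M+C\lambda^{-1}\max\{M,\langle m\rangle\}^{-2s}\min\{1,J/M\}.\tag{A.3}$$

Suppose first that $J\ge n^{1/(2s+4)}$, and put $N=n^{1/(2s+4)}$, so that $\lambda=N^{-2s-1}$. Taking $M=N$ gives $d_m\le CN$. Thus $d(\lambda)\le CN^3+C\lambda^{-1}N^{2-2s}\le CN^3=Cn\lambda$.

Now suppose that $J<n^{1/(2s+4)}$. Put

$$N=(J/\lambda)^{1/(2s+2)},\qquad N_1=(J\lambda)^{-1/(2s)}.$$

By (1.1), $N\geq1$. Take $M=N$ in (A.3). Also take $M=\sqrt{Jt_m}$ if this is at least one; otherwise $t_m\le\sqrt{Jt_m}$. We obtain

$$d_m\le C\min\big\{N,\ \sqrt{J/\lambda}\,\langle m\rangle^{-s},\ \lambda^{-1}\langle m\rangle^{-2s}\big\}.$$

If $s>2$, use the first bound for $\langle m\rangle\le N$ and the second beyond. This gives $d(\lambda)\le CN^3=C(nJ)^{3/(2s+5)}=Cn\lambda$.

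If $s<2$, then $N_1=(n/J^2)^{1/(2s+2)}\ge1$. Use the second bound for $\langle m\rangle\le N_1$ and the third beyond. This gives $d(\lambda)\le CJN_1^2=Cn\lambda$.

If $s=2$, use the three bounds in turn, changing at $N$ and at $\max\{N,N_1\}$. The outer two ranges contribute at most $C\sqrt{J/\lambda}$. Since $N_1/N=(J^5\lambda)^{-1/12}\le(n/J^8)^{1/18}$, the middle range contributes at most $C\sqrt{J/\lambda}\,\log(en/J^8)$. By (1.1), this equals $Cn\lambda$. *Q.E.D.*

**Proof of Theorem 4.5:** We construct budget sets for which each kink contributes an orthogonal term to expected hours.

*Step 1: The budget sets.* Let $q\geq1$ be the largest power of two not exceeding $J_n/2$. Then $q+1\le J_n<4q$ and $q^{2s+4}\le n$. Choose $(y^0,w^0)$ and $\delta>0$ so that the square with this center and side $4\delta$ is interior to $\mathcal Z$. Put

$$\Delta=\delta/q,\qquad A=\bigcup_{i=0}^{q-1}\big[w^0+2i\Delta,\ w^0+(2i+1)\Delta\big).$$

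Draw independently $y_1$ uniform on $[y^0-\delta,y^0+\delta]$, $w_1$ uniform on $A$, and kinks $\ell_j$ uniform on $I_j=[(j-1)/q,j/q)$, for $j=1,\dots,q$. Set

$$w_{j+1}=w_j-\Delta,\qquad y_{j+1}=y_j+\Delta\ell_j.$$

The lines $z_j=(y_j,w_j)$, $j=1,\dots,q+1$, form a frontier in $\mathcal B$ with kinks at the $\ell_j$. This defines $\mu$.

Let $Z_j=[y^0,y^0+\delta]\times(A-(j-1)\Delta)$. The construction has three properties.

- The kink $\ell_j$ is independent of $(z_1,\dots,z_j,\ell_1,\dots,\ell_{j-1})$.
- The density of $z_j$ on $Z_j$ is $1/(2\delta^2)$, because $y_j-y_1$ lies in $[0,\delta]$ and is independent of $z_1$.
- $z_{j+1}\notin Z_j$, because $A$ and $A-\Delta$ are disjoint.

*Step 2: The scales.* We choose $L\ge1$ pairs of powers of two $(M_a,N_a)$, $a=0,\dots,L-1$. The $M_a$ will be distinct, as will the $N_a$, and

$$q\le M_a\le N_a,\qquad \frac{nq}L\le N_a^{2s+2}M_a^3\le \frac{Cnq}L,\qquad\frac1n\sum_aM_aN_a^2\ge \frac{r_n(J)}C.\tag{A.4}$$

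Write $[x]_2$ for the least power of two not below $x$.

- If $s<2$, take $L=1$, $M_0=q$ and $N_0=[(n/q^2)^{1/(2s+2)}]_2$.
- If $s>2$, take $L=1$ and $M_0=N_0=[(nq)^{1/(2s+5)}]_2$.
- If $s=2$, let $L$ be the largest integer with $L\,8^{6(L-1)}\le n/q^8$. Take $M_a=4^aq$ and $N_a=2^{-a}[(n/(Lq^2))^{1/6}]_2$.

In the first two cases (A.4) follows by substitution, using $q^{2s+4}\le n$ and $q>J_n/4$. In the third, $N_0\ge8^{L-1}q$, which gives $M_a\le N_a$. The products $N_a^6M_a^3$ and $M_aN_a^2$ do not depend on $a$. The last sum in (A.4) is therefore at least $L^{2/3}q^{1/3}n^{-2/3}$, and $L\ge\log(en/q^8)/C$.

*Step 3: The models.* Let $r=\lceil2s\rceil$. By Daubechies (1988), there is a compactly supported $C^{r+1}$ function with integral zero whose dyadic dilates and translates are orthogonal. Translate it by an integer and compress it by a power of two. This gives $u\in C^{r+1}(\mathbb R)$, supported in $[0,1]$, with $\int u=0$, such that the functions $u(M\ell-k)$ are orthogonal as $M$ ranges over powers of two and $k$ over integers.

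For each $a$ and $k=0,\dots,M_a-1$, the interval $[k/M_a,(k+1)/M_a)$ lies in a single $I_j$. Divide the corresponding $Z_j$ into $N_a^2$ squares $\Gamma$ of side $\delta/N_a$, which is possible because $q$ divides $N_a$. For $\alpha=(a,k,\Gamma)$ put

$$f_\alpha(\ell,z)=\tau_a\,u'(M_a\ell-k)\,\chi_\Gamma(z),\qquad\tau_a=\gamma L^{-1/2}N_a^{-s}.$$

There are $M_aN_a^2$ indices at level $a$, and their supports have disjoint interiors. For a binary vector $\omega$, let $F_a$ be the sum of $\omega_\alpha f_\alpha$ over level $a$, and let $F=\sum_aF_a$.

Since $M_a\le N_a$, derivatives of $F_a$ of order $i\le r$ are bounded by $C\tau_aN_a^i$. Hence $\|F_a\|_t\le C\tau_aN_a^t$ for $t=0$ and $t=r$, and by Hölder's inequality for all $t$ in between. If $N_{a'}\le N_a$, then

$$|\langle F_a,F_{a'}\rangle_s|\le\|F_a\|_0\|F_{a'}\|_{2s}\le C\gamma^2L^{-1}(N_{a'}/N_a)^s.$$

Summing over pairs of levels gives $\|F\|_s\le C\gamma$. The $C^1$ norm of $F$ is at most $C\gamma\sum_aN_a^{1-s}\le C\gamma$.

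Let $S_\omega=1/2+(w-\ell)/8+F$, and let $\eta$ be uniform on $(0,1)$. For small $\gamma$, $S_\omega$ takes values in $(0,1)$ on $[0,1]\times\mathcal Z$, and Lemma A.1 applies to $\Psi=S_\omega-\eta$. It gives regular utility functions with $\Pr\{h^*(z,\eta)>\ell\}=S_\omega(\ell,z)$. The affine part of $S_\omega$ has a fixed smooth periodic extension, so Assumption 4 holds for large $R$.

*Step 4: Orthogonality.* On $I_j$, $z_B(\ell)$ equals $z_j$ to the left of $\ell_j$ and $z_{j+1}$ to the right. Also $\chi_\Gamma(z_{j+1})=0$. By (2.1), $\bar h_\omega=\bar h_0+\sum_\alpha\omega_\alpha g_\alpha$, where on the support of $\mu$

$$g_\alpha(B)=\tau_aM_a^{-1}\,u(M_a\ell_j-k)\,\chi_\Gamma(z_j).$$

Consider two distinct indices. If they belong to different intervals $I_j$, integrate first over the later kink, and use $\int u=0$. If they belong to the same interval and have different $(a,k)$, integrate over $\ell_j$ given $z_j$, and use orthogonality of the wavelets. If they share $(a,k)$, their squares are disjoint. In every case the two functions are orthogonal in $L^2(\mu)$. Furthermore,

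$$E\,u(M_a\ell_j-k)^2=\frac{q\int u^2}{M_a},\qquad E\chi_\Gamma(z_j)^2=\frac{\int\chi^2}{2N_a^2}.$$

Thus $\|g_\alpha\|_\mu^2$ is a fixed multiple of $\tau_a^2qM_a^{-3}N_a^{-2}$. By (A.4),

$$\gamma^2/(Cn)\le\|g_\alpha\|_\mu^2\le C\gamma^2/n.\tag{A.5}$$

*Step 5: The divergences.* By Lemma 2.1, the density of $h_i$ at $t$ given $B$ is

$$\varphi(t)-\int_0^1\varphi'(t-\ell)\,S_\omega(\ell,z_B(\ell))\,d\ell.$$

Integration by parts shows that changing $\omega_\alpha$ changes this density by

$$\pm\tau_aM_a^{-1}\chi_\Gamma(z_j)\Big[\varphi'(t-\ell_j)\,u(M_a\ell_j-k)+\int_0^{\ell_j}\varphi''(t-\ell)\,u(M_a\ell-k)\,d\ell\Big].$$

The bracket is at most $C\bar\varphi(t)\{|u(M_a\ell_j-k)|+M_a^{-1}\}$ in absolute value, where $\bar\varphi(t)=\max_{0\le\ell\le1}(|\varphi'|+|\varphi''|)(t-\ell)$. For the normal density, $\int\bar\varphi^2/\underline\varphi<\infty$. The Kullback–Leibler divergence is at most the chi-squared divergence, which is therefore at most

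$$C\tau_a^2M_a^{-2}N_a^{-2}\,(q/M_a+M_a^{-2})\le C\|g_\alpha\|_\mu^2\le C\gamma^2/n.$$

Fix $\gamma$ small enough that this is at most $1/(2n)$. Lemma A.2 and (A.5) give a lower bound of $\sum_aM_aN_a^2/(Cn)$. By (A.4), this is at least $r_n(J)/C$. *Q.E.D.*

**Proof of Theorem 4.6:** By Lemma 2.1, $E[1(h_i>\ell)|B_i]=S(\ell,z_{B_i}(\ell))$. For each $\ell$, run the ridge regression of $1(h_i>\ell)$ on the functions $\langle m\rangle^{-s}\psi_{m_1}(y)\psi_{m_2}(w)$, $|m|\le D$, evaluated at $z_{B_i}(\ell)$. Use $\lambda=n^{-s/(s+1)}$, and call the fit $\hat S(\ell,z)$.

Let $R(\ell)$ be the two-dimensional Sobolev norm of order $s$ of $f(\ell,\cdot)$. Parseval's identity gives $\int_0^1R(\ell)^2d\ell\le C$. For almost every $\ell$, Lemma A.3 applies with $|\theta|\le R(\ell)$, $\delta^2\le CR(\ell)^2/n$, and

$$d(\lambda)\le\sum_m\min\{1,4\langle m\rangle^{-2s}/\lambda\}\le C\lambda^{-1/s}=Cn\lambda.$$

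Both criteria for $\hat S(\ell,z_B(\ell))$ are therefore at most $C\{1+R(\ell)^2\}\lambda$. Set $\hat h(B)=\int_0^1\hat S(\ell,z_B(\ell))\,d\ell$. The result follows from (2.1) and Jensen's inequality. *Q.E.D.*
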